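\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsfonts,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{\rm\bf Remark}[section]

\newcommand{\N}{{\mathbb N}}
\newcommand{\Z}{{\mathbb Z}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cC}{{\mathcal C}}
\newcommand{\cU}{{\mathcal U}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bc}{{\bf c}}
\newcommand{\Unif}{\textnormal{Unif}\,}
\newcommand{\area}{\operatorname{area}}

\begin{document}

\title{How many values does an uncorrelatedness set require? Uniform distributions on geometric progressions}
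\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The uncorrelatedness set of random variables $X$ and $Y$ consists of the pairs $(j,k)\in\N^2$ with $\textnormal{Cov}(X^j,Y^k)=0.$ This paper asks for the least $n$ such that a prescribed proper subset of $\N^2$ is the uncorrelatedness set of two variables uniformly distributed on a positive $n$-term geometric progression with a given ratio $\beta>1.$ This number is determined, up to a factor depending only on $\beta,$ by a combinatorial property of the set. The main step shows that a polynomial whose Newton polygon has area $V$ vanishes at only $O_\beta(V)$ points $(\beta^j,\beta^k),$ unless it vanishes for all $(j,k)$ on a rational line. The order in $V$ is optimal. The constants are absolute for $\beta\geqslant 2$ and grow at most like a power of $\log(1/(\beta-1))$ as $\beta\to1.$
\end{abstract}

{\bf Keywords}: Uncorrelatedness set, discrete uniform distribution, geometric progression, Newton polygon, determinant method

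{\bf 2020 MSC:} 60E05, 62H20, 11D61, 14H50

\section{Introduction and preliminaries}

Between uncorrelatedness and independence lies a range of weaker and stronger properties, which can be compared by recording the powers of two random variables that are uncorrelated. Throughout, $\N=\{1,2,\dots\}.$

\begin{definition}\cite{proc}
If all moments of $X$ and $Y$ are finite, their {\it uncorrelatedness set} is
$$\cU(X,Y)=\{(j,k)\in\N^2:\textnormal{Cov}(X^j,Y^k)=0\}.$$
\end{definition}

Ostrovska \cite{proc} exhibited a wide class of marginal distributions for which this set can be prescribed at will. At the other extreme, Turan, Ostrovska and \"Ozban \cite{too} found strong restrictions for variables uniform on three points. Their most detailed results concern the support $\{\alpha,\alpha\beta,\alpha\beta^2\}.$ There, every antidiagonal $\{j+k=m\}$ is an uncorrelatedness set, whereas four points of $\cU(X,Y)$ on a line $k=mj,$ $m\neq1,$ already force independence \cite[Theorems 2.11 and 3.5]{too}. Thus, some very large sets can be realized with three values and some four-point sets cannot. This suggests asking {\it how many values a given set requires}. We answer the question, up to a constant factor, for the supports
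$$\Gamma_n=\{\alpha,\alpha\beta,\dots,\alpha\beta^{n-1}\},\qquad \alpha>0,\quad\beta>1,\quad n\geqslant2.$$

\begin{definition}
For $\cA\subsetneq\N^2,$ let $n_\beta(\cA)$ be the least $n\geqslant2$ such that $\cA=\cU(X,Y)$ for some $X,Y\sim\Unif\Gamma_n.$ If there is no such $n,$ put $n_\beta(\cA)=\infty.$
\end{definition}

By a {\it rational line} we mean a line $\ell=\{pj+qk=r\}$ with $p,q,r\in\Z$ and $\gcd(p,q)=1.$ Its {\it height} is $H(\ell)=|p|+|q|.$

\begin{definition}
For $\cA\subsetneq\N^2,$ let $\kappa(\cA)$ be the least $d\in\N$ for which one can write
\begin{align}\label{dec}
\cA=S\cup\bigcup_{i}(\ell_i\cap\N^2)
\end{align}
with rational lines $\ell_i$ and a set $S$ satisfying
\begin{align}\label{cond}
\sum_iH(\ell_i)\leqslant d,\quad |S|\leqslant d^2,\quad |S\cap\ell|\leqslant dH(\ell)\ \text{ for every rational line }\ell.
\end{align}
If there is no such $d,$ put $\kappa(\cA)=\infty.$
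\end{definition}

Our answer, Theorem \ref{main}, is that for every $\cA\subsetneq\N^2,$
$$\Lambda^{-1/2}\,\kappa(\cA)\leqslant n_\beta(\cA)\leqslant4\Lambda^{1/2}\,\kappa(\cA).$$
Here and below,
\begin{align}\label{Lam}
h=\log\beta,\qquad L=1+\log^+(1/h),\qquad\Lambda=C_0L^9,
\end{align}
where $\log^+=\max(\log,0)$ and $C_0\geqslant9$ is a sufficiently large absolute constant. The constants implied by $O(\cdot)$ are also absolute.

To turn the question into one about polynomials, write
$${\bf P}(X=\alpha\beta^r,\,Y=\alpha\beta^s)=\frac1{n^2}+c_{rs},\qquad 0\leqslant r,s\leqslant n-1.$$
The marginals are uniform exactly when all rows and columns of $(c_{rs})$ sum to zero, that is, when $\sum c_{rs}x^ry^s=(x-1)(y-1)P(x,y)$ for a polynomial $P$ of degree at most $n-2$ in each variable. Then
$$\textnormal{Cov}(X^j,Y^k)=\alpha^{j+k}(\beta^j-1)(\beta^k-1)P(\beta^j,\beta^k),$$
and therefore
\begin{align}\label{ZP}
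\cU(X,Y)=Z(P)\cap\N^2,\qquad Z(P):=\{(j,k)\in\Z^2:P(\beta^j,\beta^k)=0\}.
\end{align}
For $n=3,$ this is the description used in \cite{too}.

\begin{remark}\label{scale}
Independence corresponds to $P=0.$ Every real $P$ of degree at most $n-2$ in each variable comes from a joint distribution after multiplication by a small positive number. In particular, a set realized on $\Gamma_n$ is also realized on $\Gamma_{n+1}.$ The same argument applies to any two marginals that give positive mass to every point of $\Gamma_n,$ and so do all our results.
\end{remark}

The difficulty is to count the points of $Z(P)$ when this set contains no complete line $\ell\cap\Z^2.$ Their finiteness is a theorem of Lang \cite{lang}. Quantitative forms of the Mordell--Lang theorem for tori, due to R\'emond \cite{remond} and sharpened by Pontreau \cite{pontreau}, bound their number by a fixed power of $\deg P;$ see also \cite{av}. Those results apply to all groups of finite rank and are uniform in $\beta,$ but to our knowledge none of them reaches the exponent $2$ that our question needs. In Theorem \ref{count} we prove the bound $\Lambda V,$ where $V\leqslant(\deg P)^2/2$ is the area of the Newton polygon of $P.$ It is a counterpart, for real geometric progressions, of the bound $22V$ of Beukers and Smyth \cite{bs} for points whose coordinates are roots of unity.

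The proof uses the determinant method of Bombieri and Pila \cite{bp}. Coverings by discs and annuli were combined with this method by Binyamini and Novikov \cite{bn}. The optimal dependence on $V$ comes from an area inequality, Lemma \ref{arealem}. It was suggested by the theorem of Passare and Rullg{\aa}rd \cite{pr} that the amoeba of a curve has area at most $\pi^2V.$ We need, however, to control convex hulls of pieces of the amoeba, and we do so by means of optimal transport.

Section \ref{sec:sets} collects the elementary facts. Section \ref{sec:curves} is devoted to the geometry of the curve $P=0.$ The determinants and the main results appear in Section \ref{sec:det}, and Section \ref{sec:op} lists what remains open.

\section{Elementary properties of uncorrelatedness sets}\label{sec:sets}

With a rational line $\ell=\{pj+qk=r\}$ we associate the irreducible binomial
$$B_\ell=x^{p_+}y^{q_+}-\beta^rx^{p_-}y^{q_-},\qquad p_\pm=\max(\pm p,0),\quad q_\pm=\max(\pm q,0).$$
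Its degrees in $x$ and $y$ are $|p|$ and $|q|,$ and $Z(B_\ell)=\ell\cap\Z^2.$ A non-zero polynomial will be called {\it line-free} if no $B_\ell$ divides it.

\begin{proposition}\label{lines}
If $X,Y\sim\Unif\Gamma_n$ are dependent, then $\cU(X,Y)$ has the form \eqref{dec}, where
\begin{enumerate}
\item[(i)] $\sum_iH(\ell_i)\leqslant2(n-2);$
\item[(ii)] $S=Z(P_0)\cap\N^2$ for a line-free $P_0$ of degree at most $n-2$ in each variable;
\item[(iii)] $|S\cap\ell|\leqslant(n-2)H(\ell)$ for every rational line $\ell.$
\end{enumerate}
\end{proposition}

\begin{proof}
Factor the polynomial in \eqref{ZP} as $P=P_0\prod_iB_{\ell_i}$ with $P_0$ line-free. Comparing degrees gives (i) and (ii). The integer points of $\ell=\{pj+qk=r\}$ are $(j_0+qt,k_0-pt),$ $t\in\Z.$ The Laurent polynomial $P_0(\beta^{j_0}z^q,\beta^{k_0}z^{-p})$ is not zero, because $B_\ell$ does not divide $P_0.$ Its exponents lie in an interval of length $(n-2)H(\ell),$ so it has at most that many zeros $z=\beta^t.$
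\end{proof}

The set $S$ can have quadratic size. As in \cite[Proposition 2.2]{too}, an irrational coefficient lets one equation do the work of two.

\begin{proposition}\label{lower}
For each $m\in\N,$ there is a real line-free polynomial $P$ of degree at most $m$ in each variable such that $Z(P)\subseteq\N^2$ and $|Z(P)|=2m^2.$
\end{proposition}

\begin{proof}
Choose $\gamma\in\R\setminus{\mathbb Q}(\beta)$ and let
$$P=\prod_{i=1}^m(x-\beta^i)(y-\beta^i)+\gamma\prod_{i=2m+1}^{3m}(xy-\beta^i).$$
A point $(j,k)$ belongs to $Z(P)$ if and only if both products vanish at $(\beta^j,\beta^k).$ This means that $2m<j+k\leqslant3m$ and that one of $j,k$ lies in $[1,m].$ The other one then exceeds $m,$ so there are $2m^2$ such points. Since $Z(P)$ is finite, $P$ is line-free.
\end{proof}

To realize a set exactly, one has to pass a curve through its points while avoiding all others. The following lemma serves this purpose. It is a statement of Cayley--Bacharach type, see \cite{egh,ep}, and we include a short proof.

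\begin{lemma}\label{interp}
Let $d,m\in\N,$ and let $T\subseteq\R^2$ have at most $2d^2$ points. Suppose that, for every $t\geqslant1,$ each irreducible polynomial of degree $t$ in $\R[x,y]$ vanishes at no more than $mt$ points of $T.$ Then, for each $z\in T,$ some real polynomial of degree at most $m+6d-2$ vanishes on $T\setminus\{z\}$ but not at $z.$
\end{lemma}

\begin{proof}
As $\binom{2d+2}2>2d^2,$ a non-zero real polynomial $F$ of degree at most $2d$ vanishes on $T.$ We may assume that $F$ is a product of pairwise non-proportional irreducible real polynomials $F_i,$ of degrees $t_i.$ Put $s=m+2d.$ Modulo $F_i,$ the polynomials of degree at most $s$ form a space of dimension
$$\binom{s+2}2-\binom{s-t_i+2}2=\frac{t_i(2s+3-t_i)}2>mt_i.$$
Hence some $Q_i$ of degree at most $s,$ not divisible by $F_i,$ vanishes on $T\cap\{F_i=0\}.$ The polynomial $G=\sum_iQ_iF/F_i$ vanishes on $T,$ is coprime to $F,$ and has degree at most $m+4d.$

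Let $F^*,G^*$ be the homogenizations, and let $\lambda$ be a real linear form that vanishes at none of their finitely many common complex projective zeros. Then $F^*,G^*,\lambda$ is a regular sequence. The Hilbert series of the quotient by these three forms is thus a polynomial of degree $s_0=\deg F+\deg G-2\leqslant m+6d-2.$ Consequently, every form $Q$ of degree greater than $s_0$ is congruent modulo $(F^*,G^*)$ to $\lambda Q'$ for a form $Q'.$ The forms $Q$ and $Q'$ vanish at the same points of $T.$ Start with any form of large degree that vanishes on $T\setminus\{z\}$ but not at $z,$ and repeat this step until the degree equals $s_0.$
\end{proof}

\section{Some related curves and their logarithmic images}\label{sec:curves}

In this section, $P$ is a real polynomial, irreducible over $\C,$ whose Newton polygon $\Delta$ (the convex hull of its exponents) has area $V>0.$ We use the Bernstein--Kushnirenko theorem \cite{bernstein}: two coprime polynomials with exponents in $\Delta$ have at most $2V$ common zeros in $(\C^*)^2,$ counted with multiplicity.

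Let $\Sigma_0$ be the normalization of the curve $\{P=0\}\subseteq(\C^*)^2.$ It is a compact connected Riemann surface with finitely many punctures, and complex conjugation induces an antiholomorphic involution $\tau$ on it. The map
$$g=(\log|x|,\log|y|):\Sigma_0\to\R^2$$
is harmonic. To each puncture $s$ attach the non-zero vector $\bv_s=(\operatorname{ord}_sx,\operatorname{ord}_sy)$ and the number $d_s=\max_{\xi\in\Delta}(-\xi\cdot\bv_s).$ Note that $\sum_s\bv_s=0.$

\begin{lemma}\label{basic}
The vectors $\bv_s$ span $\R^2,$ and $\sum_sd_s\leqslant2V.$ The Euler characteristic $-\chi_0$ of $\Sigma_0$ satisfies $1\leqslant\chi_0\leqslant8V.$
\end{lemma}

\begin{proof}
If a non-zero $(p,q)\in\Z^2$ were orthogonal to all $\bv_s,$ then $x^py^q$ would be constant on the curve, and we would have $V=0.$ So the $\bv_s$ span $\R^2.$ As their sum is zero, there are at least three punctures, whence $\chi_0\geqslant1.$

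A generic polynomial with exponents in $\Delta$ has order $-d_s$ at $s.$ It therefore has $\sum d_s$ zeros on $\Sigma_0,$ and $\sum d_s\leqslant2V.$

Let $\xi_0$ be the centroid of three vertices of $\Delta.$ The scalar products of these vertices with $\bv_s$ are integers, not all equal, so $d_s+\xi_0\cdot\bv_s\geqslant1/3.$ Summing over $s$ shows that there are at most $6V$ punctures. By Baker's theorem, see \cite{beelen}, the genus is at most the number of interior integer points of $\Delta,$ which is at most $V$ by Pick's formula. Hence $\chi_0\leqslant8V.$
\end{proof}

A {\it cylinder} $\cC=\cC[a,b]$ in a Riemann surface is a copy of
$$\{w=t+i\theta:\ a\leqslant t\leqslant b,\ \theta\in\R/2\pi\Z\},\qquad 2\leqslant b-a<\infty,$$
embedded by a map that is holomorphic and injective on a neighbourhood of this set. Its {\it axis} is the segment $\theta=0.$ A family of cylinders has {\it overlap} at most $N$ if no point belongs to more than $N$ of its members.

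For a cylinder in $\Sigma_0,$ the mean of $g$ over the circle $\operatorname{Re}w=t$ equals $\bc+t\bv,$ where $\bc\in\R^2,$ and $\bv\in\Z^2$ consists of the winding numbers of $x$ and $y.$ We call $\cC$ {\it balanced} if $\bv=0$ or $b-a=2.$ In either case, the means at $t=a+1$ and $t=b-1$ coincide. Finally, put
$$K(\cC)=\operatorname{conv}\,g\big(\{a+\tfrac12\leqslant t\leqslant b-\tfrac12\}\big),\qquad A(\cC)=\area K(\cC).$$
One has $A(\cC)>0.$ Otherwise, some $\xi\cdot g$ with $\xi\neq0$ would be constant on an open set, hence on $\Sigma_0,$ and $\xi$ would be orthogonal to all $\bv_s.$

The next lemma is the central estimate of the paper.

\begin{lemma}\label{arealem}
If a finite family of balanced cylinders $\cC_i$ in $\Sigma_0$ has overlap at most $N,$ then $\sum_iA(\cC_i)=O(N^2V).$
\end{lemma}

\begin{proof}
Write $A_i=A(\cC_i)$ and $A=\sum A_i.$ Let $p_i$ be the common mean of $g$ over the circles at distance $1$ from the ends of $\cC_i.$ We construct a measure of mass at most $2V$ and show that each $\cC_i$ carries a definite share of it.

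{\it Step 1: the measure.} Alexandrov's theorem, see \cite{glsy}, states that for distinct points $p_i$ and positive numbers with sum $V,$ there are constants $\lambda_i$ such that the convex cells
$$\sigma_i=\{\xi\in\Delta:\ \xi\cdot p_i-\lambda_i=\psi(\xi)\},\qquad\psi(\xi):=\max_j(\xi\cdot p_j-\lambda_j),$$
have these numbers as their areas. Apply it to the numbers $VA_i/A,$ adding together those that belong to equal points $p_i.$ We obtain cells with
\begin{align}\label{cells}
\area\sigma_i\geqslant VA_i/A.
\end{align}
The convex function $\phi(p)=\max_{\xi\in\Delta}(\xi\cdot p-\psi(\xi))$ on $\R^2$ satisfies
\begin{align}\label{supp}
\phi(p_i)=\lambda_i,\qquad\phi(p)\geqslant\lambda_i+\xi\cdot(p-p_i)\quad\text{for }\xi\in\sigma_i,\ p\in\R^2.
\end{align}
The function $\phi\circ g$ is continuous and subharmonic on $\Sigma_0.$ Let $\mu=\frac1{2\pi}\nabla^2(\phi\circ g)$ be its Riesz measure. In a local coordinate $z$ at a puncture $s,$ the function $g-\bv_s\log|z|$ is bounded, and hence so is $\phi\circ g+d_s\log|z|.$ The latter therefore extends subharmonically to $z=0,$ with no mass at that point. On a compact surface, the Laplacian of an integrable function has total mass zero. Thus,
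\begin{align}\label{mass}
\mu(\Sigma_0)=\sum_sd_s\leqslant2V.
\end{align}

{\it Step 2: one cylinder.} Fix $\cC_i=\cC[a,b]$ and $\xi,\xi'\in\sigma_i.$ Put $\mu_i=\mu(\cC_i)$ and
$$\tilde\phi(p)=\phi(p)-\lambda_i-\tfrac12(\xi+\xi')\cdot(p-p_i).$$
This function is convex and, by \eqref{supp},
\begin{align}\label{abs}
\tilde\phi(p_i)=0,\qquad\tilde\phi(p)\geqslant\tfrac12|(\xi-\xi')\cdot(p-p_i)|.
\end{align}
Let $M(t)\geqslant0$ be the mean of $\tilde\phi\circ g$ over the circle $\operatorname{Re}w=t,$ and let $\overline M$ be the affine function equal to $M$ at $a$ and $b.$ The function $M$ is convex, and $M''$ is the projection of $\mu$ to the $t$-axis. The Green function of $[a,b]$ with pole $t$ is at most $\min(t-a,b-t).$ Hence
\begin{align}\label{green}
\overline M(t)-M(t)\leqslant\mu_i\qquad\text{for }t\in\{a+1,b-1\}.
\end{align}

Fix one of these two values of $t.$ For $w$ on the corresponding circle, let $\omega_w$ be the harmonic measure on $\partial\cC_i$ seen from $w,$ and let $\omega$ be the average of $\omega_w$ over the circle. Then
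$$\int g\,d\omega=p_i,\qquad\int\tilde\phi\circ g\,d\omega=\overline M(t).$$
The circle has length $2\pi$ and lies at distance $1$ from the boundary. Harnack's inequality thus gives $\omega_w\geqslant c\,\omega$ with an absolute $c\in(0,1).$ Therefore,
$$g(w)=c\,p_i+\int g\,d(\omega_w-c\,\omega)$$
expresses $g(w)$ as a convex combination. Since $\tilde\phi(p_i)=0,$ Jensen's inequality yields
$$\tilde\phi(g(w))\leqslant\int\tilde\phi\circ g\,d(\omega_w-c\,\omega).$$
Averaging over $w,$ we get $M(t)\leqslant(1-c)\overline M(t),$ and then $\overline M(t)\leqslant\mu_i/c$ by \eqref{green}. It follows that
$$\max_{[a,b]}M\leqslant M(a)+M(b)=\overline M(a+1)+\overline M(b-1)\leqslant2\mu_i/c.$$
By \eqref{abs}, the harmonic function $(\xi-\xi')\cdot(g-p_i)$ has mean absolute value $O(\mu_i)$ on every circle of $\cC_i.$ The mean value property on discs of radius $1/2$ now gives
\begin{align}\label{dual}
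|(\xi-\xi')\cdot(p-p_i)|=O(\mu_i)\qquad\text{for all }\xi,\xi'\in\sigma_i,\ p\in K(\cC_i).
\end{align}

{\it Step 3: summation.} A triangle $\xi_0\xi_1\xi_2$ of maximal area in $\sigma_i$ has at least a quarter of the area of $\sigma_i.$ Using \eqref{dual} for $\xi_1-\xi_0$ and $\xi_2-\xi_0,$ we enclose $K(\cC_i)$ in a parallelogram of area $O(\mu_i^2/\area\sigma_i).$ Together with \eqref{cells}, this gives $A_i\sqrt{V/A}=O(\mu_i).$ By \eqref{mass}, $\sum\mu_i\leqslant2NV.$ Hence $\sqrt{AV}=O(NV),$ as required.
\end{proof}

Next, we show that far from the ends of a cylinder the image of $g$ has no room for a lattice triangle. For any cylinder $\cC=\cC[a,b]$ in $\Sigma_0,$ define
$$A^*(\cC)=\begin{cases}A(\cC),&\bv=0,\\ A(\cC[a,a+2])+A(\cC[b-2,b]),&\bv\neq0,\end{cases}$$
and
$$\rho(\cC)=5+A^*(\cC)+\log^+(1/h).$$
Only balanced cylinders occur on the right-hand side of the first formula.

\begin{lemma}\label{neck}
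With $\rho=\rho(\cC),$ all points of $h\Z^2$ in $g(\{a+\rho\leqslant t\leqslant b-\rho\})$ lie on one line.
\end{lemma}

\begin{proof}
Let $\eta$ be harmonic on $\cC,$ with zero mean on every circle, and let $|\eta|\leqslant R$ for $t=a+1$ and $t=b-1.$ Its Fourier coefficients satisfy $\eta_k''=k^2\eta_k.$ By the maximum principle,
$$|\eta_k(t)|\leqslant R\big(e^{-|k|(t-a-1)}+e^{-|k|(b-1-t)}\big),\qquad a+1\leqslant t\leqslant b-1.$$
Summing over $k\neq0,$ we obtain
\begin{align}\label{decay}
|\eta|\leqslant18Re^{-\rho}\qquad\text{for }a+\rho\leqslant t\leqslant b-\rho.
\end{align}

Suppose that $\bv=0,$ and write $K=K(\cC).$ Applying \eqref{decay} to $\eta=\xi\cdot(g-\bc)$ for all $\xi\in\R^2$ shows that the image in question lies in the convex set $\bc+18e^{-\rho}(K-K).$ Since $\area(K-K)\leqslant6\area K,$ this set has area at most $6\cdot18^2A^*(\cC)e^{-2\rho}<h^2/2.$ A non-degenerate triangle with vertices in $h\Z^2$ has area at least $h^2/2,$ so the claim follows.

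Suppose that $\bv\neq0,$ and take $\eta=\det(\bv,g-\bc).$ If $\operatorname{Re}w=a+1,$ then $K(\cC[a,a+2])$ contains the triangle with vertices $g(w),$ $\bc+(a+\frac12)\bv$ and $\bc+(a+\frac32)\bv,$ whose area is $|\eta(w)|/2.$ The other end is similar, so we may take $R=2A^*(\cC).$ Then \eqref{decay} gives $|\eta|<h/2.$ The values of $\det(\bv,\cdot)$ on $h\Z^2$ are multiples of $h,$ so only one of them can occur.
\end{proof}

The last lemma of this section supplies the cylinders.

\begin{lemma}\label{cover}
Let $\Sigma$ be obtained from $\Sigma_0$ by deleting a finite $\tau$-invariant set, and let $-\chi$ be its Euler characteristic. Let $E\subseteq\Sigma$ be a finite set of fixed points of $\tau.$ Then there is a family of $O(\chi)$ cylinders $\cC[a_i,b_i]$ in $\Sigma,$ with overlap $O(1)$ and with axes fixed pointwise by $\tau,$ such that all but $O(\chi)$ points of $E$ lie on the parts $a_i+1\leqslant t\leqslant b_i-1$ of the axes.
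\end{lemma}

\begin{proof}
Give $\Sigma$ its complete hyperbolic metric. The area is $2\pi\chi,$ and $\tau$ is an isometry.

Call an embedded disc $\{|z|\leqslant1\}$ {\it symmetric} if $\tau(z)=\bar z$ on it. Such a disc yields the two cylinders $z=\pm e^w,$ $a\leqslant t\leqslant0.$ If $-a$ is large, they cover, in the required sense, all points of $E$ with $0<|z|\leqslant1/e.$ We may therefore use symmetric discs as well as cylinders, losing at most one point for each disc.

Let $E'$ consist of the points of $E$ at which the injectivity radius is at least $1/2.$ Choose a maximal subset of $E'$ with mutual distances at least $1/10.$ The open discs of radius $1/20$ about its points are embedded and disjoint. By comparing areas, there are $O(\chi)$ such points, and the discs of radius $2/5$ about them have overlap $O(1).$ These larger discs are symmetric. Their parts $|z|\leqslant1/e$ cover $E',$ because $\tanh(1/20)<\tanh(1/5)/e.$

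For the remaining points we use the collar theorem \cite[Sections 4.1 and 4.4]{buser}, in the following form. The standard collars of the simple closed geodesics of length at most $2\operatorname{arcsinh}1$ and the standard neighbourhoods of the cusps are pairwise disjoint, and there are $O(\chi)$ of them. Each has a conformal coordinate $w=t+i\theta$ in which the metric is $|dw|/\lambda(t).$ Here $\lambda(t)=\varepsilon^{-1}\cos\varepsilon t$ for a geodesic of length $2\pi\varepsilon,$ and $\lambda(t)=|t|$ for a cusp. The boundary circles have length at least $2.$ A point with injectivity radius $r<1/2$ lies in one of these regions, on a circle of length at most $2\sinh r.$

Thus, $\lambda\leqslant\pi$ on the boundary, while $\lambda\geqslant\pi/\sinh(1/2)>\pi+2$ at the points of $E\setminus E'.$ Since $|\lambda'|\leqslant1,$ these points are at $t$-distance greater than $2$ from the boundary.

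The involution $\tau$ permutes the regions, so it preserves each region that meets $E\setminus E'.$ After a rotation, it acts there as $w\mapsto\bar w$ or as $w\mapsto-\bar w.$ In the first case, the fixed points lie on $\theta=0$ and $\theta=\pi.$ Shorten the region by $1$ at each finite end and, for a cusp, cut it off far beyond all points of $E.$ Use the resulting cylinder twice, once with each of these two segments as the axis. In the second case, the fixed points form the circle $t=0.$ It is covered by the parts $|z|\leqslant1/e$ of nine symmetric discs $z=(w-w_0)/i,$ with centres $w_0$ equally spaced on the circle.
\end{proof}

\section{Vandermonde-type determinants and their applications}\label{sec:det}

In the next two lemmas, $P$ is as in Section \ref{sec:curves}. Put
$$D=\lceil L\rceil,\qquad\nu=\binom{D+2}2,$$
and let $f_1=1,$ $f_2=u_1,$ $f_3=u_2,\dots,f_\nu$ be the monomials in $u_1,u_2$ of degree at most $D,$ listed by non-decreasing degree. Let $u=(\log x,\log y)$ denote a local holomorphic branch on $\Sigma_0,$ so that $g=\operatorname{Re}u.$ In a local coordinate $z,$ let $W_r$ be the Wronskian of $f_1(u),\dots,f_r(u).$

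\begin{lemma}\label{wr}
For $1\leqslant r\leqslant\nu,$ the zeros of $W_r$ depend neither on the branch nor on the coordinate, and there are at most $\binom r2\chi_0$ of them on $\Sigma_0.$
\end{lemma}

\begin{proof}
Adding a constant to $u$ transforms $f_1(u),\dots,f_r(u)$ by a triangular matrix with unit diagonal, and so leaves $W_r$ unchanged. By the chain rule for Wronskians, $W_r\,(dz)^k$ with $k=\binom r2$ is a well-defined holomorphic $k$-differential on $\Sigma_0.$

If it vanished identically, a branch of $u$ would satisfy $R(u)=0$ for a non-zero polynomial $R.$ By analytic continuation around the punctures, $R$ would vanish on a translate of $2\pi i\sum_s\Z\bv_s.$ This is impossible, since the $\bv_s$ span $\R^2.$

At a puncture with local coordinate $z,$ compute $W_r$ in the variable $w=\log z.$ By translation invariance, it is a polynomial in the derivatives of $u$ of positive order with respect to $w,$ and these are holomorphic at $z=0.$ As $dw=dz/z,$ the differential has a pole of order at most $k$ there. The divisor of a $k$-differential has $k$ times the canonical degree, so there are at most $k\chi_0$ zeros on $\Sigma_0.$
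\end{proof}

Let $\Sigma$ be $\Sigma_0$ with the zeros of $W_1,\dots,W_\nu$ deleted. The deleted set is $\tau$-invariant. By Lemmas \ref{basic} and \ref{wr}, it has $O(\nu^3V)$ points, and the Euler characteristic $-\chi$ of $\Sigma$ satisfies
\begin{align}\label{chi}
\chi=O(\nu^3V).
\end{align}

\begin{lemma}\label{det}
Let $\cC$ be a cylinder in $\Sigma$ on whose axis $x$ and $y$ are positive.
\begin{enumerate}
\item[(i)] If $r\leqslant\nu$ and $t_1,\dots,t_r$ are distinct points of the axis, then
$$\det\big[f_i(g(t_j))\big]_{i,j=1}^r\neq0.$$
In particular, no three points of the axis have collinear images under $g.$
\item[(ii)] If $\cC=\cC[t_0-1,t_0+1],$ then the number of real $t$ with $|t-t_0|\leqslant1/8$ and $g(t)\in h\Z^2$ is $O\big(\nu(1+A(\cC))\big).$
\end{enumerate}
\end{lemma}

\begin{proof}
Choose the branch $u$ that equals $g$ on the axis.

(i) The Wronskians $W_1,\dots,W_r$ of the real functions $f_i(g(t))$ have no zeros on the axis. By P\'olya's generalization of Rolle's theorem \cite{polya}, a non-trivial real linear combination of these $r$ functions has at most $r-1$ zeros there. This is the assertion.

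(ii) We follow Bombieri and Pila \cite{bp}. Write $A=A(\cC).$ By John's ellipse theorem, there is a real affine map $T$ of determinant $1$ that sends $g(t_0)$ to $0$ and $K(\cC)$ into a disc of radius $O(\sqrt A)$ about $0.$ Put $\tilde u=h^{-1}T(u).$ Then $\tilde u(t_0)=0,$ and $\operatorname{Re}\tilde u=O(\sqrt A/h)$ for $|w-t_0|\leqslant1/2.$ By the Borel--Carath\'eodory inequality, both components of $\tilde u$ are bounded on $|w-t_0|\leqslant1/4$ by
$$R=C\sqrt{1+A}\,\max(1,1/h),$$
where $C\geqslant1$ is absolute.

Suppose that $\nu$ distinct points $t_1,\dots,t_\nu$ of the kind being counted lie in an interval of length $\delta/8,$ where $\delta<1.$ Consider
$$\Psi(\zeta)=\det\Big[f_i\big(\tilde u(t_1+\zeta(t_j-t_1))\big)\Big]_{i,j=1}^\nu.$$
An affine map of determinant $1$ acts with determinant $1$ on the polynomials of degree at most $D.$ Hence $\Psi(1)=\det[f_i(g(t_j)/h)].$ This is an integer, and it is not zero by (i).

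On the other hand, $\Psi$ is holomorphic and bounded by $\nu!\,R^{D\nu}$ for $|\zeta|\leqslant1/\delta.$ When its columns are expanded in powers of $\zeta,$ the terms that use the same power in two columns vanish. So $\Psi$ has a zero of order at least $\binom\nu2$ at the origin, and the Schwarz lemma gives
$$1\leqslant|\Psi(1)|\leqslant\nu!\,R^{D\nu}\delta^{\binom\nu2}\leqslant R^{D\nu}(2\delta)^{\binom\nu2}.$$
Since $\nu-1=D(D+3)/2,$ we get $\delta\geqslant\frac12R^{-4/(D+3)}.$ The number of points is therefore $O(\nu R^{4/(D+3)}).$ Finally, $D\geqslant1+\log^+(1/h)$ implies $R^{4/(D+3)}=O(1+A).$
\end{proof}

We can now count the zeros. Recall that $\Lambda$ is given by \eqref{Lam}.

\begin{theorem}\label{count}
Let $\beta>1,$ and let $P\in\C[x,y]$ be a line-free polynomial whose Newton polygon has area $V.$ Then $|Z(P)|\leqslant\Lambda V.$
\end{theorem}

\begin{proof}
The Newton polygon of a product is the Minkowski sum of the polygons of the factors, so its area is at least the sum of their areas. We may thus assume that $P$ is irreducible over $\C.$

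If $V=0,$ then $P$ is proportional to $x,$ to $y,$ or to $x^{p_+}y^{q_+}-c\,x^{p_-}y^{q_-}$ with $\gcd(p,q)=1.$ As $P$ is line-free, $c$ is not an integer power of $\beta,$ and $Z(P)$ is empty. Let $V>0.$ If $P$ is not proportional to a real polynomial, then the points $(\beta^j,\beta^k),$ $(j,k)\in Z(P),$ are common zeros of the coprime polynomials $P$ and $\overline P,$ and there are at most $2V$ of them. Hence we may assume that $P$ is as in Section \ref{sec:curves}.

The curve has at most $2V$ singular points in $(\C^*)^2,$ since they are common zeros of $P$ and $x\,\partial P/\partial x.$ A non-singular point $(\beta^j,\beta^k)$ has a unique preimage in $\Sigma_0.$ This preimage is fixed by $\tau$ and is mapped by $g$ to $(hj,hk).$ Only $O(\nu^3V)$ such preimages lie outside $\Sigma.$ Let $E$ be any finite set of the remaining ones. As $\nu=O(L^2),$ it suffices to prove that $|E|=O(\nu^4LV).$

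Take the cylinders $\cC_i=\cC[a_i,b_i]$ of Lemma \ref{cover} and discard those whose axes miss $E.$ On the other axes, $x$ and $y$ are real, non-zero and somewhere positive, hence positive everywhere. Lemma \ref{arealem} gives $\sum A^*(\cC_i)=O(V).$ By \eqref{chi}, the numbers $\rho_i=\rho(\cC_i)$ then satisfy
$$\sum_i\rho_i=O(\chi L+V)=O(\nu^3LV).$$
By Lemmas \ref{neck} and \ref{det}(i), the part $a_i+\rho_i\leqslant t\leqslant b_i-\rho_i$ of the $i$th axis contains at most two points of $E.$ These parts, together with the points not covered in Lemma \ref{cover}, contribute $O(\chi).$

In the rest of $[a_i+1,b_i-1],$ choose a maximal set of points $t_0$ with mutual distances at least $1/8.$ There are $O(\rho_i)$ of them, and the intervals $|t-t_0|\leqslant1/8$ cover this remaining set. The subcylinders $\cC'=\cC[t_0-1,t_0+1],$ taken over all $i$ and $t_0,$ are balanced and have overlap $O(1).$ A second application of Lemma \ref{arealem} gives $\sum A(\cC')=O(V).$ Lemma \ref{det}(ii) now yields
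$$|E|=O(\chi)+O\Big(\nu\sum_i\rho_i+\nu\sum A(\cC')\Big)=O(\nu^4LV).\qedhere$$
\end{proof}

By Proposition \ref{lower}, the order in $V$ cannot be improved for any $\beta.$ The first application supplies the estimate missing from Proposition \ref{lines}.

\begin{corollary}\label{struct}
If $X,Y\sim\Unif\Gamma_n$ are dependent, then $\cU(X,Y)$ consists of the points of $\N^2$ on rational lines of total height at most $2(n-2),$ and of at most $\Lambda(n-2)^2$ further points.
\end{corollary}

\begin{proof}
The Newton polygon of $P_0$ in Proposition \ref{lines} lies in $[0,n-2]^2.$
\end{proof}

This gives a test for independence in which the exponents may be chosen almost freely and their number is optimal up to a factor depending on $\beta.$

\begin{corollary}\label{test}
Let $X,Y\sim\Unif\Gamma_n.$ If $\cU(X,Y)$ contains a set of at least $(\Lambda+2)n^2$ points, no more than $n$ of which are collinear, then $X$ and $Y$ are independent. On the other hand, every subset of $\N^2$ with fewer than $(n-1)^2$ points is contained in $\cU(X,Y)$ for some dependent $X,Y\sim\Unif\Gamma_n.$
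\end{corollary}

\begin{proof}
For dependent variables, Corollary \ref{struct} allows such a set at most $2n(n-2)+\Lambda(n-2)^2$ points. The second claim holds because the polynomials in Remark \ref{scale} form a space of dimension $(n-1)^2.$
\end{proof}

We come to the question posed in the introduction. Theorem \ref{count} is needed in both directions: it limits the sets that occur, and it allows unwanted points to be avoided.

\begin{theorem}\label{main}
For every $\beta>1$ and every $\cA\subsetneq\N^2,$
$$\Lambda^{-1/2}\,\kappa(\cA)\leqslant n_\beta(\cA)\leqslant4\Lambda^{1/2}\,\kappa(\cA).$$
\end{theorem}

\begin{proof}
Let $\cA=\cU(X,Y)$ with $X,Y\sim\Unif\Gamma_n.$ The variables are dependent, since $\cA\neq\N^2.$ By Theorem \ref{count}, the decomposition in Proposition \ref{lines} has $|S|\leqslant\Lambda(n-2)^2.$ As $\Lambda\geqslant9,$ it satisfies \eqref{cond} with $d=\lfloor\Lambda^{1/2}n\rfloor.$ This proves the first inequality.

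Conversely, suppose that \eqref{dec} and \eqref{cond} hold, and put $m=\lceil\Lambda^{1/2}d\rceil.$ Identify $(j,k)$ with the point $(\beta^j,\beta^k).$ Take any $z\in\N^2\setminus S$ and let $T=S\cup\{z\},$ so that $|T|\leqslant2d^2.$ We check the hypothesis of Lemma \ref{interp} for an irreducible real polynomial $F$ of degree $t.$ If $F$ is proportional to some $B_\ell,$ then $H(\ell)\leqslant2t,$ and $F$ vanishes at no more than
$$dH(\ell)+1\leqslant3dt\leqslant mt$$
points of $T.$ Otherwise, $F$ is line-free and its Newton polygon has area at most $t^2/2.$ By Theorem \ref{count}, it vanishes at no more than
$$\min\big(\Lambda t^2/2,\,2d^2\big)\leqslant\Lambda^{1/2}dt\leqslant mt$$
points of $T.$

Let ${\mathcal W}$ be the space of real polynomials of degree at most $m+6d-2$ that vanish on $S.$ By Lemma \ref{interp}, for each $z\in\N^2\setminus S,$ those members of ${\mathcal W}$ that vanish at $z$ form a proper subspace. Countably many proper subspaces cannot cover ${\mathcal W};$ compare \cite[Theorem 2.4]{too}. Hence some $Q\in{\mathcal W}$ has $Z(Q)\cap\N^2=S.$

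The polynomial $P=Q\prod_iB_{\ell_i}$ satisfies $Z(P)\cap\N^2=\cA$ and has degree at most $m+7d-2.$ By Remark \ref{scale},
$$n_\beta(\cA)\leqslant m+7d\leqslant(\Lambda^{1/2}+8)d\leqslant4\Lambda^{1/2}d.\qedhere$$
\end{proof}

In the following examples, $\asymp$ denotes equality up to positive factors depending only on $\beta.$ The second example concerns the sets studied for $N=3,4$ in \cite[Theorems 3.5 and 3.6]{too}.

\begin{corollary}
Let $N,m\in\N.$
\begin{enumerate}
\item[(i)] If $\cA\subseteq\N^2$ has $N$ points, no three collinear, then $n_\beta(\cA)\asymp\sqrt N.$
\item[(ii)] If $\cA=\{(j,mj):1\leqslant j\leqslant N\},$ then $n_\beta(\cA)\asymp\sqrt N+N/m.$
\end{enumerate}
\end{corollary}

\begin{proof}
For the upper bounds on $\kappa(\cA),$ take $S=\cA$ in \eqref{dec}. For the lower bounds, note that \eqref{cond} allows at most $d$ lines. In (i), each covers at most two points, so $N\leqslant d^2+2d.$ In (ii), none of them is the line $k=mj,$ because $\cA$ is finite. Each thus covers at most one point, and $N-d\leqslant\min\big(d^2,d(m+1)\big).$
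\end{proof}

\begin{remark}\label{trans}
If $\beta$ is transcendental, an automorphism of the field $\C$ sends $\beta$ to $e.$ It preserves Newton polygons and carries the binomials $B_\ell$ for the ratio $\beta$ to those for the ratio $e.$ Therefore, Theorem \ref{count} and all its consequences hold with $\Lambda=C_0$ for every transcendental $\beta>1.$
\end{remark}

\section{Concluding remarks and open problems}\label{sec:op}

For three points, whether a given set of exponents forces independence can depend delicately on $\beta;$ see \cite[Theorem 3.6]{too}. Theorem \ref{main} limits the influence of the ratio. As $\beta$ ranges over $[2,\infty)$ and over all transcendental numbers greater than $1,$ the number of values required by any set changes by at most an absolute factor.

Two questions about the constant remain. First, we do not know whether $\Lambda$ can be replaced by an absolute constant for all $\beta>1.$ By Remark \ref{trans}, only algebraic ratios close to $1$ are in doubt. Second, the best constant in Theorem \ref{count} is unknown even for $\beta=2.$ Proposition \ref{lower} shows that it is at least $2.$ We have not tried to optimize $C_0$ or the exponent $9.$

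Finally, the proofs rely on the support being a geometric progression, since this is what makes the covariance a polynomial in $\beta^j$ and $\beta^k.$ They do not address the problem on $\textnormal{Unif}\{1,2,3\}$ raised in \cite{too}. It would be interesting to know whether a quadratic bound like that of Corollary \ref{struct} holds for the points outside whole lines when $X$ and $Y$ are uniform on $\{1,2,\dots,n\}.$

\end{document}
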